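# A log log N Law for the Stability Margin of Decentralized LQR on Chains of Identical Single-Input Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input matrix and input weight are block-diagonal, the optimal decentralized linear quadratic regulator (LQR) retains the classical margins against separate perturbations of each input. In this letter, we ask how much crosstalk between inputs it tolerates when the agents are identical. We consider a chain of $N$ decoupled copies of a single-input system with no imaginary-axis modes or zeros away from the origin. The inputs have unit weight, and the outputs are coupled in the cost by a positive definite $N\times N$ matrix. We show that the margin guaranteed for all such matrices is asymptotic to $\pi/(2\kappa\log\log N)$, where $\kappa$ is explicit. For agents with decreasing gain, $\kappa^2$ is the steepest slope of the Bode magnitude plot. By contrast, adding a leak to the last agent in a chain of integrators reduces the guaranteed margin to order $1/\sqrt N$.

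## 1 Introduction

Platoons and formations are commonly modeled as identical agents that interact through a shared objective [1]. If information flows along a directed acyclic graph (DAG), the optimal state-feedback controller is known explicitly. It is dynamic, and it is assembled from one centralized LQR problem per node [12, 13].

Centralized LQR is robust even to perturbations that mix its input channels [9]. Kashyap and Lessard [7] proved that decentralized LQR has the classical gain and phase margins when the input matrix, the input weight, and the perturbation are all block-diagonal. They also pointed out that the global Kalman inequality is replaced by $N$ separate ones. These bound each column of the sensitivity function by $1$. For a perturbation that mixes channels, they yield a margin of order only $1/\sqrt N$.

It is natural to ask whether identical agents do better. Robustness in strings of identical vehicles has been studied extensively for local feedback laws [5, 10, 11], but we know of no such study for the optimal controller of [12, 13].

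In this letter, we answer the question for a chain of single-input agents satisfying Assumption 1, with the cost (2). There is no margin independent of $N$, but the guaranteed margin decays only like $1/\log\log N$, and we find the exact leading constant. The same order holds on DAGs of bounded width.

Sections 2 and 3 collect background on centralized and decentralized LQR. Section 4 contains the theorem and its proof. Section 5 examines the assumptions, and Section 6 concludes.

## 2 Classical LQR robustness

An agent is a real system $\dot x=A_0x+B_0u$ with $n$ states, one input, and a possibly vector-valued output $C_0x$. Define

$$
g(s):=C_0(sI-A_0)^{-1}B_0,\qquad \gamma(\omega):=\|g(j\omega)\|^2 .
$$

**Assumption 1.** $(A_0,B_0)$ is stabilizable and $(C_0,A_0)$ is detectable. For every real $\omega\ne0$, the number $j\omega$ is not an eigenvalue of $A_0$, and $g(j\omega)\neq0$.

Integrators, damped resonances, unstable poles, and right half-plane zeros are all allowed. Let $d(s):=\det(sI-A_0)$, and introduce the even polynomials

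$$
D(s):=d(s)d(-s),\qquad E(s):=D(s)\,g(-s)^{\mathsf T}g(s).
$$

Note that $\deg E<\deg D=2n$. For a feedback loop, we write $H$ for the closed-loop map from a disturbance added at the plant input to the controller output. The sensitivity function is $I+H$. Kalman's return difference identity [6] gives the following.

**Proposition 2.** *Under Assumption 1, the LQR controller for the cost $\int_0^\infty(q\|C_0x\|^2+u^2)\,dt$, with $q>0$, has sensitivity function $\sigma(s,q):=d(s)/\chi(s,q)$. Here $\chi(\cdot,q)$ is the monic polynomial with roots in the open left half-plane that satisfies*

$$
\chi(s,q)\chi(-s,q)=D(s)+qE(s). \tag{1}
$$

On the imaginary axis, $D$ and $E$ are nonnegative, and by (1) they have no common zero. Hence $D+qE$ has no imaginary-axis root for any $q\in\mathbb C\setminus(-\infty,0]$. Its $n$ left half-plane roots therefore define $\chi(s,q)$ as an analytic function of $q$ on this slit plane.

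Now suppose a plant receives $\Delta u$ instead of $u$, where $\Delta$ is a stable real-rational transfer matrix. The small gain theorem [15, Thm. 9.1] takes the following form.

**Lemma 3.** *An internally stable loop remains well-posed and internally stable for all such $\Delta$ with $\|\Delta-I\|_\infty<\epsilon$ if and only if $\epsilon\|H\|_\infty\le1$.*

We call $1/\|H\|_\infty$ the *unstructured margin*. For centralized LQR with unit input weight, the Kalman inequality says $\|I+H\|_\infty\le1$. The margin is thus at least $1/2$, whatever the number of inputs.

## 3 Decentralized LQR for identical agents

Place a copy of the agent at each node of a DAG on $\{1,\dots,N\}$, so that $A=I\otimes A_0$ and $B=I\otimes B_0$. For a real $N\times N$ matrix $Q\succ0$, the running cost is

$$
\sum_{i,k}Q_{ik}\,(C_0x_i)^{\mathsf T}(C_0x_k)+\sum_i u_i^2 . \tag{2}
$$

Let $\mathcal D(i)$ be the set of nodes reachable from $i$, including $i$. The history of $x_i$ is available exactly to the nodes in $\mathcal D(i)$, and the process noises at different nodes are independent. The *chain* is the DAG $1\to2\to\cdots\to N$, for which $\mathcal D(i)=\{i,\dots,N\}$.

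**Definition 4.** For a function $f$ on $(0,\infty)$, let $f[Q]$ be the following $N\times N$ matrix. To obtain its column $i$, apply $f$ to the principal submatrix $Q_{\mathcal D(i)}$, take the column belonging to node $i$, and fill the rows outside $\mathcal D(i)$ with zeros.

The map $f\mapsto f[Q]$ is linear.

**Proposition 5.** *Under Assumption 1, the optimal decentralized controller has sensitivity function*

$$
S(s):=I+H_{\rm dec}(s)=\sigma(s,\cdot)[Q].
$$

**Proof.** The controller of [12, 13] responds to a disturbance at node $i$ as the centralized LQR controller for the subsystem $\mathcal D(i)$ would. Since $B$ is block-diagonal, column $i$ of $S$ is the corresponding column of that subsystem's sensitivity function, padded with zeros [7, proof of Thm. 6]. An orthogonal change of coordinates diagonalizing $Q_{\mathcal D(i)}$ splits the subsystem into single-agent problems. Its sensitivity function is therefore $\sigma(s,Q_{\mathcal D(i)})$. ∎

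For a fixed agent, the *guaranteed margin* of the chain is

$$
\epsilon_N:=\inf_{Q\succ0}\ \frac1{\|H_{\rm dec}\|_\infty}.
$$

## 4 Main Results

Let $\rho(\omega):=\omega\gamma'(\omega)/(2\gamma(\omega))$ be the slope of the Bode magnitude plot of $g$, in units of 20 dB per decade. Call $\omega>0$ *regular* if $\gamma'(t)\ne0$ at every $t>0$ with $\gamma(t)=\gamma(\omega)$. Since $\gamma$ is a nonconstant rational function, all but finitely many frequencies are regular. For these, define $\kappa(\omega)>0$ by

$$
\kappa(\omega)^2:=|\rho(\omega)|\prod_{\substack{t>0,\ t\ne\omega\\ \gamma(t)=\gamma(\omega)}}\left|\frac{\omega+t}{\omega-t}\right|^{\operatorname{sgn}(\gamma'(t)\gamma'(\omega))},
\qquad \kappa:=\sup_{\omega\text{ regular}}\kappa(\omega). \tag{3}
$$

**Theorem 6.** *Consider the problem of Section 3 on the chain, for an agent satisfying Assumption 1. Then $1\le\kappa<\infty$, and as $N\to\infty$,*

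$$
\frac1{\epsilon_N}=\frac{2\kappa}{\pi}\log\log N+O(\log\log\log N). \tag{4}
$$

*The same formula holds if the margin is defined using only constant real matrices $\Delta$.*

**Remark 7.** If $\gamma$ is decreasing, the product in (3) is empty and $\kappa^2=\sup|\rho|$. Thus $\kappa=\sqrt r$ for $g(s)=s^{-r}$, and $\kappa=\sqrt3$ for the vehicle model $g(s)=1/(s^2(\tau s+1))$ with $\tau>0$.

The proof reduces every agent to the same matrix problem, and then solves that problem. Logarithms are natural unless indicated. The letter $C$ and all implied constants depend at most on the agent, and never on $N$, $Q$, or $\omega$. Until Corollary 12, the graph is the chain.

For real $\Phi\succ0$, write $\Lambda(\Phi):=f[\Phi]$ with $f(q)=1/q$. Also set

$$
\psi(q):=\frac{\sqrt q}{1+q},\qquad y_N:=\sup_{Q\succ0}\|\psi[Q]\|,\qquad \ell_N:=\lceil\log_2N\rceil+1.
$$

Our first lemma uses the familiar logarithmic bound for triangular truncation and Cholesky perturbations [3, 8].

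**Lemma 8.** *If $\Phi\succeq I$, then $\|\Lambda(\Phi)\|\le1$. Along a smooth path with $\Phi\succeq I$,*

$$
\|\Lambda(\Phi)'\|\le\ell_N\,\|\Phi^{-1/2}\Phi'\Phi^{-1/2}\|.
$$

**Proof.** Write $\Phi^{-1}=LL^{\mathsf T}$, with $L$ lower triangular and having positive diagonal. Triangularity gives $(\Phi_{\mathcal D(i)})^{-1}=L_{\mathcal D(i)}L_{\mathcal D(i)}^{\mathsf T}$. Hence $\Lambda(\Phi)=L\operatorname{diag}(L)$, and both factors are contractions.

Let $X:=L^{-1}L'$, which is lower triangular. Differentiating $L^{\mathsf T}\Phi L=I$ gives $X+X^{\mathsf T}=-L^{\mathsf T}\Phi'L$. This matrix has norm $\xi:=\|\Phi^{-1/2}\Phi'\Phi^{-1/2}\|$.

By repeated bisection, its strictly lower triangular part is a sum of $\ell_N-1$ matrices, each consisting of submatrices in disjoint rows and columns. So $\|X\|\le(\ell_N-\frac12)\xi$ and $\|\operatorname{diag}X\|\le\xi/2$. Finally, $\Lambda'=LX\operatorname{diag}(L)+L\operatorname{diag}(L)\operatorname{diag}(X)$. ∎

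For a single integrator, $\sigma(s,q)=s/(s+\sqrt q)$, and so for $\omega>0$,

$$
S(j\omega)=\Lambda(I+Q/\omega^2)+j\,\psi[Q/\omega^2]. \tag{5}
$$

The next lemma shows that every agent has this form, up to a scalar factor and a bounded error. The factor is found by continuing the LQR problem to the negative weight $q=-1/\gamma(\omega)$.

**Lemma 9.** *Under Assumption 1, for each $\omega>0$ there is a number $\beta(\omega)$ with $|\beta(\omega)|\le C$ such that*

$$
\bigl\|S(j\omega)-\beta(\omega)\,\psi[\gamma(\omega)Q]\bigr\|\le C\qquad\text{for all }N\text{ and all }Q\succ0 .
$$

*If $\omega$ is regular, then $|\beta(\omega)|=\kappa(\omega)$.*

**Proof.** Fix $\omega$. Let $F_q:=D+qE/\gamma(\omega)$, and denote its roots by $\pm\lambda_1,\dots,\pm\lambda_n$. For $q$ in the slit plane, choose $\operatorname{Re}\lambda_k<0$. Since $F_q(j\omega)=(1+q)D(j\omega)$, equation (1) gives

$$
\sigma\bigl(j\omega,q/\gamma(\omega)\bigr)=\frac{h(q)}{1+q},\qquad
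h(q):=\frac{\prod_k(-j\omega-\lambda_k)}{d(-j\omega)} . \tag{6}
$$

*Step 1: uniform estimates for $h$.* By Assumption 1, the ratio $\max_{|s|=\omega}|D(s)|/D(j\omega)$ is continuous in $\omega\in(0,\infty)$. It tends to $1$ at both ends, so it is bounded. The same holds for $E$. Jensen's formula then gives, for all complex $q$,

$$
\prod_k\max(\omega,|\lambda_k|)^2\le\max_{|s|=\omega}|F_q(s)|\le C(1+|q|)\,|d(j\omega)|^2 .
$$

Thus each of the $2^n$ numbers $\prod_k(-j\omega\pm\lambda_k)/d(-j\omega)$ has modulus at most $C(1+|q|)^{1/2}$. One of them is $h(q)$.

Let $P_q$ be the monic polynomial with these $2^n$ roots. Its coefficients are symmetric polynomials in the $\lambda_k^2$, and hence polynomials in $q$. They are bounded by $C$ on $|q|\le3$, so Cauchy's estimate makes them $C$-Lipschitz on $|q|\le2$.

Take $q,q'$ in the same open half-disc, upper or lower, of radius $2$. For $q''$ on the segment joining them, $P_{q''}(h(q''))=0$, and so $|P_q(h(q''))|\le C|q-q'|$. Put $\alpha:=2^{-n}$. The image of the segment under $h$ is connected, and it lies in the $2^n$ discs of radius $(C|q-q'|)^\alpha$ about the roots of $P_q$. Consequently,

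$$
|h(q)-h(q')|\le C|q-q'|^\alpha . \tag{7}
$$

The same argument on larger discs shows that $h$ has continuous boundary values on each side of the cut.

*Step 2: removing the singularity.* Let $h_\pm:=h(-1\pm j0)$, and define

$$
\beta:=\frac{h_+-h_-}{2j},\qquad \beta_0:=\frac{h_++h_-}2,\qquad f_0(q):=\frac{h(q)-\beta\sqrt q-\beta_0}{1+q}.
$$

Both $\beta$ and $\beta_0$ are bounded by $C$. The numerator of $f_0$ vanishes at $-1\pm j0$, so (7) gives $f_0(q)=O(|1+q|^{\alpha-1})$ near $-1$. Moreover, $f_0$ is bounded near $0$ and is $O(|q|^{-1/2})$ at infinity. Cauchy's formula around the cut yields

$$
f_0(q)=\int_0^\infty\frac{\mu(\tau)}{\tau+q}\,d\tau,\qquad
\mu(\tau):=\frac{f_0(-\tau-j0)-f_0(-\tau+j0)}{2\pi j}.
$$

For small $\tau$, both values $h(-\tau\pm j0)$ are within $C\tau^\alpha$ of $h(\tau)$, so $\mu(\tau)=O(\tau^\alpha)$. These estimates together give $\int_0^\infty|\mu(\tau)|\,d\tau/\tau\le C$. Writing $\tilde Q:=\gamma(\omega)Q$, we obtain from (6) that

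$$
S(j\omega)-\beta\,\psi[\tilde Q]=\beta_0\Lambda(I+\tilde Q)+\int_0^\infty\Lambda(I+\tilde Q/\tau)\,\mu(\tau)\frac{d\tau}\tau .
$$

The right side has norm at most $C$ by Lemma 8.

*Step 3: evaluating $|\beta|$.* Let $\omega$ be regular, and take $q=-e^{-j\theta}$ with $\theta\downarrow0$. By (1) and conjugate symmetry,

$$
|h(q)|^2=|1+q|\,G,\qquad |h(\bar q)|^2=\frac{|1+q|}{G},\qquad G:=\prod_k\frac{|j\omega+\lambda_k|}{|j\omega-\lambda_k|}.
$$

The $\lambda_k$ approach roots of the real polynomial $F_{-1}$. Those approaching the open left half-plane have a conjugation-invariant multiset of limits, so together they contribute a factor tending to $1$. So do those approaching the origin.

The remaining imaginary-axis roots of $F_{-1}$ are the simple roots $\pm jt$, where $t>0$ and $\gamma(t)=\gamma(\omega)$. The root of $F_q$ near $jt$ is $jz$, where the rational function $\gamma$ satisfies $\gamma(z)=\gamma(\omega)e^{j\theta}$. This root equals

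$$
jt-\theta\,\gamma(t)/\gamma'(t)+O(\theta^2).
$$

The left half-plane member of the pair therefore tends to $jt\operatorname{sgn}\gamma'(t)$. Treating $t=\omega$ separately, we find

$$
G\sim\left(\frac{4|\rho(\omega)|}{\theta}\right)^{\operatorname{sgn}\gamma'(\omega)}\prod_{t\ne\omega}\left|\frac{\omega+t}{\omega-t}\right|^{\operatorname{sgn}\gamma'(t)} .
$$

Since $|1+q|\sim\theta$, one of $h_\pm$ vanishes and the other has modulus $2\kappa(\omega)$. ∎

It remains to estimate $y_N$. The lower bound rests on the fact that a matrix element of $\Lambda$, along a line of matrices, can follow a prescribed bounded function. We combine the standard factorization of lossless polynomial vectors [4, 14] with Toeplitz factorizations [2], placing the factors at widely separated spatial scales. A comparison of Cholesky factors with unitary exponentials also appears, for another purpose, in [16].

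**Lemma 10.** *Let $m$ be a sufficiently large even integer, and let $N=4m^{26m}$. Let $p(\phi)$ be a real trigonometric polynomial of degree at most $m/2$ in the variable $2\phi$, with $|p|\le1$. There are a real symmetric $N\times N$ matrix $K$ with $\|K\|\le3$ and real unit vectors $a,b$ such that*

$$
\bigl|a^{\mathsf T}\Lambda(I+K\sin\phi)\,b-p(\phi)\bigr|\le C/m\qquad\text{for }|\phi|\le1/10 .
$$

**Proof.** *Step 1: a product of rotations.* Write $e^{jm\phi}p(\phi)$ as a polynomial in $z=e^{2j\phi}$. By the Fejér–Riesz theorem, it is the first component of a $\mathbb C^2$-valued polynomial $V(z)=\sum_{k=0}^mV_kz^k$ that has unit norm on the unit circle.

The coefficient of $z^m$ in $\|V(z)\|^2$ shows that $V_0\perp V_m$. Let $\Pi$ be the orthogonal projection onto the span of $V_m$. Then $(I-\Pi+z^{-1}\Pi)V$ is a polynomial of degree at most $m-1$, again of unit norm. Iterating gives

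$$
V(z)=(I-\Pi_m+z\Pi_m)\cdots(I-\Pi_1+z\Pi_1)\,b_0,\qquad\|b_0\|=1.
$$

Set $J_k:=j(2\Pi_k-I)$, and identify $\mathbb C^2$ with $\mathbb R^4$. The $J_k$ become real skew-symmetric matrices with $J_k^2=-I$. For a unit vector $a_0\in\mathbb R^4$, we have

$$
p(\phi)=a_0^{\mathsf T}e^{\phi J_m}\cdots e^{\phi J_1}b_0 . \tag{8}
$$

*Step 2: one scale per rotation.* Put $\delta:=m^{-3}$, $\delta_k:=\delta^{2k}$, and $U_k:=e^{-\phi J_k}$. Define

$$
v_k(\zeta):=\frac{\delta_k\zeta}{1-(1-\delta_k)\zeta},\qquad W_k:=I+v_k(U_k-I),\qquad W:=W_1\cdots W_m .
$$

Then $W(0)=I$, and $W(1)^{-1}$ is the matrix product in (8). On the unit circle, with $t:=|1-\zeta|$, we have $|1-(1-\delta_k)\zeta|^2=\delta_k^2+(1-\delta_k)t^2$. It follows that

$$
|v_k|\le\min\Bigl(1,\frac{2\delta_k}t\Bigr),\qquad |1-v_k|\le\frac t{\delta_k},\qquad 0\le|v_k|^2-\operatorname{Re}v_k=\frac{|v_k|^2t^2}{2\delta_k}\le\delta_k .
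$$

Let $\Gamma_k:=(\bar v_k-v_k)J_k$ and $\Gamma:=\sum_k\Gamma_k$. These functions are Hermitian, have real Fourier coefficients, and do not depend on $\phi$. Direct multiplication gives

$$
W_k^*W_k=I+\Gamma_k\sin\phi+2(1-\cos\phi)\bigl(|v_k|^2-\operatorname{Re}v_k\bigr)I .
$$

Given $\zeta$, let $k$ be the first index with $t\ge\delta^{2k+1}$, or let $k=m$ if there is none. For $l<k$ we have $|1-v_l|\le\delta^{2(k-l)-1}$, and for $l>k$ we have $|v_l|\le2\delta^{2(l-k)-1}$. These bounds sum to $O(\delta)$. Hence $W=U_1\cdots U_{k-1}W_k+O(\delta)$ and $\Gamma=\Gamma_k+O(\delta)$. Since the $U_l$ are orthogonal, we obtain, uniformly on the circle,

$$
W^*W=I+\Gamma\sin\phi+O(\delta),\qquad\|\Gamma\|\le3,\qquad \tfrac12I\preceq W^*W\preceq2I . \tag{9}
$$

On the larger disc $|\zeta|\le1+\delta_m/2$, we have $|v_k|\le3$. Since $\|U_k-I\|\le1/10$, this gives $\|W^{-1}\|\le2^m$ there. Write $W^{-1}=\sum_{r\ge0}X_r\zeta^r$. By Cauchy's estimate,

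$$
\Sigma:=\sum_r r\|X_r\|\le C\,2^m\delta_m^{-2}=C\,2^mm^{12m}. \tag{10}
$$

*Step 3: finite matrices.* Let $T(F)$ be the semi-infinite block Toeplitz matrix whose $(r,r')$ block is the Fourier coefficient $F_{r-r'}$. Let $T_\nu(F)$ be its leading section of $\nu:=m^{26m}$ block rows and columns. Take

$$
K:=T_\nu(\Gamma),\qquad a:=\nu^{-1/2}(a_0,\dots,a_0),\qquad b:=\nu^{-1/2}(b_0,\dots,b_0),
$$

and put $\Psi:=T_\nu(W^*W)$. By (9), $\|K\|\le3$, and the segment from $2\Psi$ to $2(I+K\sin\phi)$ has length $O(\delta)$ and consists of matrices $\succeq I$. Since $\Lambda(2\Phi)=\Lambda(\Phi)/2$, Lemma 8 gives

$$
\|\Lambda(I+K\sin\phi)-\Lambda(\Psi)\|=O(\delta\ell_N)=O(m^{-2}\log m). \tag{11}
$$

The matrix $T(W)$ is lower triangular with unit diagonal. Its inverse is $T(W^{-1})$, and $T(W^*W)=T(W)^{\mathsf T}T(W)$. Thus $c_i:=T(W^{-1})e_i$ is supported on the coordinates $\ge i$, and $T(W^*W)c_i=T(W)^{\mathsf T}e_i$ agrees with $e_i$ on those coordinates.

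For $i\le N$, split $c_i=c_i'+c_i''$ into its coordinates $\le N$ and $>N$. Restricting the last identity to $\mathcal D(i)$ and using (9), we get

$$
\|\Lambda(\Psi)e_i-c_i'\|\le4\|c_i''\|.
$$

If $i$ lies in the $k$th block from the end, then $\|c_i''\|\le\sum_{r\ge k}\|X_r\|$. Hence $\sum_i\|c_i''\|\le4\Sigma$. The entries of $b$ have modulus at most $\nu^{-1/2}$, so

$$
\|(\Lambda(\Psi)-T_\nu(W^{-1}))\,b\|\le16\Sigma/\sqrt\nu .
$$

Finally, $a^{\mathsf T}T_\nu(W^{-1})b=\sum_{r<\nu}(1-r/\nu)\,a_0^{\mathsf T}X_rb_0$. This differs from $a_0^{\mathsf T}W(1)^{-1}b_0=p(\phi)$ by at most $\Sigma/\nu$. By (10) and (11), all three errors are $O(1/m)$. ∎

**Lemma 11.** *For all $N$, we have $y_N\le\frac2\pi\bigl(1+\log(1+4\ell_N)\bigr)$. As $N\to\infty$, we have $y_N\ge\frac2\pi\log\log N-O(\log\log\log N)$.*

**Proof.** For $q>0$, the substitution $y=\sinh x$ gives

$$
\int_0^\infty\Bigl(\frac1{1+qe^{-2x}}-\frac1{1+qe^{2x}}\Bigr)\frac{dx}{\sinh x}=\int_0^\infty\frac{4q\,dy}{(1+q)^2+4qy^2}=\pi\psi(q).
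$$

With $\Lambda_x:=\Lambda(I+e^{2x}Q)$, it follows that

$$
\psi[Q]=\frac1\pi\int_0^\infty\frac{\Lambda_{-x}-\Lambda_x}{\sinh x}\,dx . \tag{12}
$$

Lemma 8 gives $\|\Lambda_x\|\le1$ and $\|\Lambda_x'\|\le2\ell_N$, so

$$
\|\Lambda_{-x}-\Lambda_x\|\le\min(2,\,4\ell_Nx). \tag{13}
$$

Splitting (12) at $x=1/(2\ell_N)$ bounds its norm by $\frac2\pi\bigl(1+\log\coth\frac1{4\ell_N}\bigr)$. The upper bound follows from $\coth x\le1+1/x$.

For the lower bound, first let $N=4m^{26m}$ with $m$ large and even. Put $\eta:=1/\log m$ and

$$
\phi(x):=\arcsin\frac{\eta e^{2x}}{20(1+\eta e^{2x})}\in(0,1/10),\qquad\phi_0:=\phi(0).
$$

On $[-1,1]$, we have $\phi'\ge\eta/C$. Let $p$ be the Fejér mean of degree $m/2$, in the variable $2\phi$, of the square wave $-\operatorname{sgn}\sin2(\phi-\phi_0)$. Positivity and the quadratic decay of the Fejér kernel give $|p|\le1$ and

$$
|p(\phi)+\operatorname{sgn}(\phi-\phi_0)|\le\frac C{m|\phi-\phi_0|}\qquad\text{for }0<|\phi-\phi_0|\le1/10 .
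$$

Take $K,a,b$ from Lemma 10, and set $Q:=\eta(I+K/20)\succ0$. Then

$$
I+e^{2x}Q=(1+\eta e^{2x})\bigl(I+K\sin\phi(x)\bigr).
$$

With $x_0:=1/(m\eta)$, we deduce that

$$
a^{\mathsf T}(\Lambda_{-x}-\Lambda_x)\,b\ge2-C\eta-Cx_0/x\qquad\text{for }x_0\le x\le1 .
$$

Since $\eta\log(1/x_0)\le1$, this interval contributes at least $\frac2\pi\log(1/x_0)-C$ to $a^{\mathsf T}\psi[Q]b$ in (12). By (13), the interval $[1,\infty)$ contributes $O(1)$. The interval $[0,x_0]$ contributes $O(\log\log m)$, because $\ell_Nx_0=O(\log^2m)$. Therefore $y_N\ge\frac2\pi\log m-O(\log\log m)$.

The sequence $y_N$ is nondecreasing, as one sees by replacing $Q$ with $Q\oplus1$. For general $N$, use the largest even $m$ with $4m^{26m}\le N$. It satisfies $\log m=\log\log N-O(\log\log\log N)$. ∎

**Proof of Theorem 6.** Lemma 9 shows that $\kappa<\infty$. As $\omega\to\infty$, the slope $|\rho(\omega)|$ tends to a positive integer, and any other solution of $\gamma(t)=\gamma(\omega)$ tends to $0$. So the product in (3) tends to $1$, and $\kappa\ge1$.

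By continuity, $\|S\|_\infty$ is the supremum of $\|S(j\omega)\|$ over regular frequencies. For each of these, $Q\mapsto\gamma(\omega)Q$ is a bijection of the positive definite cone. Exchanging the suprema over $Q$ and $\omega$, and using Lemma 9 with $H_{\rm dec}=S-I$, gives

$$
1/\epsilon_N=\kappa\,y_N+O(1).
$$

Lemma 11 now yields (4).

For the last claim, let $H_0$ be the closed-loop map for a cost $Q$ on $\lfloor N/2\rfloor$ nodes. At a peak frequency $\omega$, choose a complex matrix $Z$ and a vector $y\ne0$ with $\|Z\|=1/\|H_0\|_\infty$ and $ZH_0(j\omega)y=y$. The cost $Q\oplus Q$ has closed-loop map $H_{\rm dec}=H_0\oplus H_0$. The real perturbation

$$
\Delta:=I+\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}
$$

satisfies $\|\Delta-I\|=\|Z\|$, and $(\Delta-I)H_{\rm dec}(j\omega)$ fixes the vector $(y,-jy)$. The perturbed loop thus has a pole at $j\omega$. If $N$ is odd, append an uncoupled agent. The guaranteed margin for constant real perturbations therefore lies between $\epsilon_N$ and $\epsilon_{\lfloor N/2\rfloor}$, so it also satisfies (4). ∎

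The result for chains carries over to other graphs. The *width* of a DAG is the largest number of nodes none of which can be reached from another.

**Corollary 12.** *Under Assumption 1, let $\epsilon_{\mathcal G}$ be the guaranteed margin for the problem of Section 3 on a DAG $\mathcal G$ with $N$ nodes and width $w$. Then*

$$
\epsilon_N/\sqrt w\ \le\ \epsilon_{\mathcal G}\ \le\ \epsilon_{\lceil N/w\rceil}.
$$

*In particular, $\epsilon_{\mathcal G}=\Theta(1/\log\log N)$ on any family of DAGs of bounded width.*

**Proof.** By Dilworth's theorem, the nodes split into $w$ sets, each totally ordered by reachability. Within one such set, the descendant sets are nested. We can therefore relabel all $N$ nodes so that each of these descendant sets is a final segment beginning with its own node. The corresponding columns of $H_{\rm dec}$ are then columns of a closed-loop map for the chain, so together they have norm at most $1/\epsilon_N$. Combining the $w$ groups gives $\|H_{\rm dec}\|_\infty\le\sqrt w/\epsilon_N$.

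Conversely, there is a totally ordered set of $\lceil N/w\rceil$ nodes. Choosing $Q$ with no coupling between this set and its complement reproduces any chain problem of that size. ∎

## 5 Discussion

The costs that attain (4) are highly structured and involve very large $N$. In practice, the robustness guarantee is the more relevant half of the theorem. For a chain of one million integrators, (5) and Lemmas 8 and 11 give $\|S\|_\infty<4.5$ for every $Q\succ0$. The separate Kalman inequalities give only $\|S\|_\infty\le1000$.

This improvement depends on the agents being identical. Consider a chain with $N\ge2$, scalar states, state weight $Q$, and

$$
\dot x_i=u_i\quad(i<N),\qquad \dot x_N=-x_N+u_N .
$$

For symmetric $A$, with identity input matrix and input weight, the stabilizing Riccati solution is $A+M^{1/2}$, where $M:=A^2+Q$. The centralized sensitivity function is then $(sI-A)(sI+M^{1/2})^{-1}$. At fixed $s>0$ this is continuous in $Q$, so we may use semidefinite $Q$ to bound the worst-case norm from below.

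Take $Q=k\,cc^{\mathsf T}$, with $c_N=1$ and $c_i=k^{-i}$ for $i<N$. Let $r_i:=\|(c_i,\dots,c_{N-1})\|$. For $i<N$, the range of $M_{\mathcal D(i)}$ has the orthonormal basis $(c_i,\dots,c_{N-1},0)/r_i$ and $e_N$. In this basis, $M_{\mathcal D(i)}$ acts as

$$
\begin{bmatrix}kr_i^2&kr_i\\ kr_i&1+k\end{bmatrix}.
$$

Computing the inverse square root of this matrix gives

$$
\lim_{s\downarrow0}S_{Ni}(s)=-\frac{c_i}{r_i}\sqrt{\frac{k}{k+(1+\sqrt k\,r_i)^2}}\ \longrightarrow\ -1\qquad\text{as }k\to\infty .
$$

This holds for all $i<N$ at once, so the guaranteed margin is at most $1/\sqrt{N-1}$. The Kalman inequalities show that it is at least $1/(1+\sqrt N)$. By rescaling time, the same bounds hold for any positive leak rate.

The factor $\sqrt w$ in Corollary 12 is also needed. Let $N-1$ identical leaders each communicate only with node $N$, so that $w=N-1$, and take $Q=I+\mathbf 1\mathbf 1^{\mathsf T}$. For every $i<N$, the entry $S_{Ni}(s)$ equals the nonzero function $\frac12(\sigma(s,3)-\sigma(s,1))$. Hence $\epsilon_{\mathcal G}=O(1/\sqrt w)$.

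## 6 Conclusion

For a chain of identical single-input agents satisfying Assumption 1, with the cost (2), the guaranteed unstructured margin of decentralized LQR is asymptotic to $\pi/(2\kappa\log\log N)$. One logarithm comes from triangular truncation, which reflects the information constraint. The other comes from the singular integral (12). To leading order, the agent enters only through its Bode magnitude plot.

We have not determined the corresponding laws for multi-input agents, for agents with undamped modes, or for spatially invariant costs.
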